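# Null Space Drift in Correctly Rounded Stationary Iteration for Singular Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known error bounds for stationary iteration on a consistent singular system contain a null space term that grows linearly with the number of iterations. We ask when this drift actually occurs, assuming that each updated component is rounded once, to nearest with ties to even. Suppose that $A$ is symmetric positive semidefinite with positive diagonal, the exact limit has no zero component, and the unit roundoff $u$ is sufficiently small. We prove that the Gauss-Seidel iterates then become exactly constant after $O(\log(1/u))$ sweeps, with error $O(u\log(1/u))$. Analogous results hold for underrelaxed SOR and for convergent Jacobi and Richardson iterations. For irreducible symmetrizable M-matrices with zero row sums, which include discrete Neumann problems, we bound the total drift by a multiple of the condition number times $u$, with zero components allowed. For general irreducible M-matrices with zero row sums, in fixed point arithmetic, we find exactly which relaxation parameters $\omega\le1$ exclude drift for all consistent right-hand sides. The threshold is given by a maximum acyclic subgraph, and it equals 1 only when the associated Markov chain is reversible.

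## 1. INTRODUCTION

When a singular system $Ax=b$ is solved by the iteration $Mx_{k+1}=Nx_k+b$, an error committed in $\mathrm{null}(A)$ is never damped. Keller [7] observed that such errors can accumulate linearly. Higham and Knight [5] made this quantitative: their forward error bound after $m$ iterations has a term proportional to $mu$, where $u$ is the unit roundoff. The term is present even in their results for symmetric positive semidefinite matrices, so these results require the iteration to be stopped in time.

The two experiments in [5] behave very differently. For a nonsymmetric matrix the linear growth is observed. For a Neumann problem it is not, and the computation runs until two successive iterates are identical. A bound on the size of the individual rounding errors cannot explain exact termination. In this work we ask which singular systems drift and which come to rest.

One case was settled long ago, in another language. Reiser and Knuth [11] showed that if ties are rounded to even, then repeatedly adding and subtracting a floating point number $\beta$ produces no drift. That process is the Gauss-Seidel iteration for

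$$\begin{bmatrix}1&-1\\-1&1\end{bmatrix}x=\begin{bmatrix}\beta\\-\beta\end{bmatrix}. \tag{1.1}$$

We prove a counterpart for semidefinite systems of every dimension. Our model, with one rounding per component and an unbounded exponent range, is the one used by Lefaucheux, Ouaknine, Purser, and Sharifi [9]. They show that reachability is undecidable for general rounded linear iterations, and that homogeneous nonnegative iterations are eventually periodic up to scaling. These results do not bound the distance between the rounded and the exact iterates.

In Section 2 we describe the model and record an energy inequality of a kind familiar from threshold networks [4, 6]. For a singular matrix this inequality does not by itself limit the drift. The energy has unbounded sublevel sets, and its values on a lattice need not be discrete. Section 3 overcomes this difficulty with a bound on the length of any descending lattice walk, which needs no rationality assumption. The termination theorem follows in Section 4. Its constant for the Gauss-Seidel method is very large, so in that case it should be read as a result for $u\to0$.

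In Section 5 we obtain a bound of practical size for Neumann problems. In Section 6 we drop symmetry and locate the onset of drift, using arguments from the theory of chip-firing games [1, 2, 8, 10]. Finally, Section 7 shows that the factor $\log(1/u)$ is necessary, and that drift returns under overrelaxation, under a different rule for ties, or when the solution has tiny components.

## 2. THEORETICAL BACKGROUND

Let $p\ge2$, $u=2^{-p}$, and

$$\mathbb F=\{0\}\cup\{\pm s2^e:\ s,e\in\mathbb Z,\ 2^{p-1}\le s<2^p\}.$$

A *grid* is either $\mathbb F$ or a fixed point set $h\mathbb Z$. A grid point $\pm s2^e$ or $sh$ is even if $s$ is even, so adjacent points have opposite parity. We write $fl$ for rounding to nearest with ties to even. This function is nondecreasing and odd, and on $\mathbb F$ it satisfies $|fl(t)-t|\le u|fl(t)|$.

Throughout, $A\in\mathbb R^{n\times n}$, $n\ge 2$, has a positive diagonal part $D$ and strictly lower triangular part $L$. The system $Ax=b$ is consistent, $x^*$ is a solution, and $r(y)=b-Ay$. One sweep of correctly rounded SOR takes $\widehat x_k$ to $\widehat x_{k+1}$ by the updates

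$$y_i\leftarrow fl(\phi_i(y)),\qquad \phi_i(y)=y_i+\omega\,\frac{r_i(y)}{a_{ii}},\qquad i=1,\dots,n. \tag{2.1}$$

The Gauss-Seidel method has $\omega=1$. The exact iterates $x_k$ start from the same grid vector $x_0$. Their iteration matrix is $G=I-M^{-1}A$, where $M=\omega^{-1}D+L$. Scaling the rows of the system changes neither sequence.

The model (2.1) applies when inner products are accumulated exactly and the result is rounded on storage. We make no claim about implementations that round every partial sum.

An update that changes $y$ is called a *move*. When $A$ is symmetric positive semidefinite we put $\|v\|_A=(v^TAv)^{1/2}$ and define the energy $f(y)=\|y-x^*\|_A^2$. The *gain* of the move $y\to y+te_i$ is

$$g=f(y)-f(y+te_i)=2t\,r_i(y)-a_{ii}t^2. \tag{2.2}$$

In the next lemma each component may have its own grid.

**LEMMA 2.1.** *Let $A$ be symmetric positive semidefinite and $0<\omega\le1$. Every move in (2.1) satisfies $g\ge(\omega^{-1}-1)a_{ii}t^2\ge0$. Among any $n+1$ consecutive moves, at least one has positive gain.*

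*Proof.* The new value is at least as close to $\phi_i(y)$ as the old one, so $|t-\omega r_i/a_{ii}|\le|\omega r_i/a_{ii}|$. Squaring gives $2tr_i\ge a_{ii}t^2/\omega$, which is the first claim. If $g=0$, then $\omega=1$ and $\phi_i(y)$ is midway between the two values. The move therefore turns an odd component into an even one, and this cannot happen $n+1$ times in succession. ∎

## 3. DESCENT ON A LATTICE

For $\omega<1$, Lemma 2.1 charges a definite amount of energy for each move on a lattice. For $\omega=1$ the gains can be arbitrarily small. We show that the number of moves is nevertheless bounded.

**THEOREM 3.1.** *Let $A$ be symmetric positive semidefinite with positive diagonal, let $\kappa,R\ge1$, and suppose that every positive eigenvalue of every principal submatrix of $A$ is at least $1/\kappa$. Let $f(y)=\|y-x^*\|_A^2$ with $x^*\in\mathbb R^n$ arbitrary. Consider a walk in $\mathbb Z^n$ that starts with $f\le R^2$ and changes one coordinate at each move. Suppose that all gains are nonnegative and that any $n+1$ consecutive moves have positive total gain. Then, for any integer $Z\ge n+5\kappa R^2$, the walk has fewer than $Z^{c_n}$ moves, where $c_n=(12n^3)^n$.*

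*Proof.* For any two points of the walk,

$$|f(y)-f(y')|\le2R\,\|y-y'\|_A,\qquad \|y-y'\|_A\le2R. \tag{3.1}$$

Since $a_{ii}\ge1/\kappa$, every move has $1\le|t|\le T:=2R\sqrt\kappa$. Note that $Z\ge\max(n+1,\ 2T+1,\ 2\kappa R^2+3)$.

Define $\ell_0=Z$ and $\ell_j=\ell_{j-1}^{12n^3}$. We prove by induction that a run of consecutive moves changing at most $j$ coordinates has fewer than $\ell_j$ moves. The case $j=0$ is trivial, and the case $j=n$ is the theorem.

Take a run that changes a set $I$ of at most $j$ coordinates. Cut it into *blocks* of $\ell=\ell_{j-1}$ moves, ignoring any remainder. By the inductive hypothesis every block changes every coordinate in $I$. Also, the total gain $g(B)$ of each block $B$ is positive.

For each $i\in I$, record the displacement from the start of the block to the end of its first move in coordinate $i$. Call this list of vectors the *type* of the block. It determines the size $t_i$ of that first move, and the point from which it is made relative to the start of the block. There are at most $(2\ell T+1)^{n^2}\le\ell^{2n^2}$ types.

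Let $B$ and $B'$ have the same type and starting points $y$ and $y'$, and let $z=y'-y$. By (2.2), the gains of their first moves in coordinate $i$ differ by $2t_i(Az)_i$. All gains are nonnegative, so

$$\sum_{i\in I}|(Az)_i|\le\tfrac12\big(g(B)+g(B')\big).$$

The vector $z$ is supported on $I$, and hence $\|z\|_A^2=z_I^TA_{II}z_I\le\kappa\|A_{II}z_I\|_2^2$. Thus

$$\|y'-y\|_A\le\tfrac12\sqrt\kappa\,\big(g(B)+g(B')\big). \tag{3.2}$$

Next, collect the blocks into *groups* of $\ell^{2n^2}+1$ consecutive blocks. A group has $S\le\ell^{2n^2+2}$ moves. In each group select two blocks $B$ and $B'$ of the same type, with $B$ the earlier. *Label* the group by this type together with the difference $z$ of the two starting points. There are at most $(2ST+1)^n\le\ell^{2n^3+3n}$ possible vectors $z$.

Fix a label and write $\zeta=\|z\|_A$. For each group with this label, (3.1) and (3.2) give

$$0<g(B)\le2R\zeta,\qquad g(B)+g(B')\ge2\zeta/\sqrt\kappa. \tag{3.3}$$

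In particular $\zeta>0$. Suppose that $\nu\ge2$ groups carry the label. Let $y$ and $\tilde y$ be the starting points of the blocks $B$ selected in the first and the last of them. These two blocks have the same type, so (3.2) and (3.3) give $\|\tilde y-y\|_A\le2\sqrt\kappa R\zeta$. The other $\nu-2$ groups lie between $y$ and $\tilde y$ on the walk. Therefore

$$(\nu-2)\frac{2\zeta}{\sqrt\kappa}\le f(y)-f(\tilde y)\le4\sqrt\kappa R^2\zeta .$$

The quantity $\zeta$, for which we have no quantitative lower bound, cancels. We obtain $\nu\le2+2\kappa R^2\le\ell-1$.

The run thus contains at most $(\ell-1)\ell^{2n^2}\ell^{2n^3+3n}$ complete groups. Allowing for an incomplete final group, it has fewer than $\ell^{2n^3+4n^2+3n+3}\le\ell^{12n^3}$ moves. ∎

## 4. FORWARD ERROR ANALYSIS

For a symmetric positive semidefinite $A$ define $\kappa_*=\|A\|_2/\mu$, where $\mu$ is the smallest positive eigenvalue of any principal submatrix. In this section $x^*$ is the limit of the exact iterates, whose existence is part of the proof below. We assume that it has no zero component and set

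$$\Gamma=\sup_k\|x_k\|_2,\qquad\theta=\frac{\Gamma}{\min_i|x_i^*|},\qquad q=\frac{2n\kappa_*^2}{\omega},\qquad Z=\lceil100q^5\theta^2\rceil .$$

Put $K=\lceil Z/(1-\omega)\rceil$ if $\omega<1$, and $K=Z^{c_n}$ if $\omega=1$. For given $A$, $b$, $x_0$, and $\omega$, none of these quantities depends on $u$.

**THEOREM 4.1.** *Let $A$ be symmetric positive semidefinite with positive diagonal, let $0<\omega\le1$, and suppose that $x^*$ has no zero component. Let $m_0=\lceil q\log_2(1/u)\rceil$ and $m=m_0+K$. If $6q^3m\theta u\le1$, then the iterates (2.1) in $\mathbb F$ satisfy $\widehat x_k=\widehat x_m$ for all $k\ge m$, and*

$$\|\widehat x_k-x^*\|_2\le3q^3m\,u\,\Gamma\qquad\text{for all }k\ge m_0. \tag{4.1}$$

*Proof.* Scale the system so that $\|A\|_2=1$, and write $\kappa=\kappa_*$. Then

$$M+M^T-A=(2\omega^{-1}-1)D\succeq(\omega\kappa)^{-1}I,$$

which implies $\|M^{-1}\|_2\le2\omega\kappa$. Also $\|M\|_2\le\omega^{-1}\|A\|_F\le\sqrt n/\omega$.

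For any $v$, the vector $d=(I-G)v$ satisfies $Md=Av$, so

$$\|v\|_A^2-\|Gv\|_A^2=d^T(M+M^T-A)d\ge\frac{\|d\|_2^2}{\omega\kappa},\qquad \|v\|_A^2\le\kappa\|Av\|_2^2\le\frac{n\kappa}{\omega^2}\|d\|_2^2 .$$

It follows that $\|Gv\|_A\le(1-1/q)\|v\|_A$ and $\|d\|_2\le\sqrt\kappa\|v\|_A\le\frac12q\|v\|_A$. Summing the increments shows that $G^\infty=\lim G^k$ exists and that

$$\|G^k\|_2\le q^2,\qquad\|(G^k-G^\infty)v\|_2\le\tfrac12q^2(1-1/q)^k\|v\|_2 . \tag{4.2}$$

The first $m$ sweeps are analyzed as in [5]. We have $\widehat x_{k+1}=G\widehat x_k+M^{-1}b+\delta_k$, where $\delta_k=\omega^{-1}M^{-1}D\epsilon_k$ and $|\epsilon_k|\le u|\widehat x_{k+1}|$. Hence

$$\widehat x_k-x_k=\sum_{j<k}G^{k-1-j}\delta_j,\qquad\|\delta_j\|_2\le qu\|\widehat x_{j+1}\|_2. \tag{4.3}$$

The number $\Delta=\max_{k\le m}\|\widehat x_k-x_k\|_2$ therefore satisfies $\Delta\le mq^3u(\Gamma+\Delta)$. Since $\theta\ge1$, the hypothesis gives $\Delta\le2mq^3u\Gamma\le\Gamma$. For $k\ge m_0$ we have $(1-1/q)^k\le u$, so (4.2) yields $\|x_k-x^*\|_2\le q^2u\Gamma$. This proves (4.1) for $m_0\le k\le m$.

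Let $\xi=\min_i|x_i^*|$. The right-hand side of (4.1) is at most $\xi/2$. Every component that occurs from $\widehat x_{m_0}$ to $\widehat x_m$ thus has modulus at least $\xi/2$. All such numbers in $\mathbb F$ are multiples of one power of two $h>u\xi/2$, so this part of the iteration is a walk in $h\mathbb Z^n$.

In the seminorm $\|\cdot\|_A$ the errors in (4.3) are damped geometrically, and we obtain

$$\|\widehat x_{m_0}-x^*\|_A\le2u\Gamma+2q^2u\Gamma\le3q^2u\Gamma\le Rh,\qquad R=6q^2\theta .$$

If $\omega=1$, divide the walk by $h$ and apply Lemma 2.1 and Theorem 3.1, noting that $n+5\kappa R^2\le Z$. If $\omega<1$, Lemma 2.1 bounds the number of moves by $\kappa R^2\omega/(1-\omega)$. In both cases there are fewer than $K$ moves. One of the $K$ sweeps therefore makes no move, and the iterates are constant from then on. ∎

For fixed data and small $u$, the stopping test $\widehat x_{k+1}=\widehat x_k$ used in [5] is thus met within $O(\log(1/u))$ sweeps. The error stays $O(u\log(1/u))$ however long the iteration is continued. Property A is not needed, and the null space may have any dimension.

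Simultaneous updates can be treated by a doubling device that is standard for threshold networks [3].

**COROLLARY 4.2.** *Let $A=M-N$ be symmetric positive semidefinite, where $M$ is diagonal and $2M-A$ is positive definite. Fix $b\in\mathrm{range}(A)$ and $x_0$, and suppose that the exact limit $x^*$ has no zero component. For all sufficiently small $u$ with $x_0\in\mathbb F^n$, the iterates $\widehat x_{k+1}=fl(M^{-1}(N\widehat x_k+b))$ are constant after $O(\log(1/u))$ steps, and their final error is $O(u\log(1/u))$.*

*Proof.* The matrix

$$\mathcal A=\begin{bmatrix}M&-N\\-N&M\end{bmatrix}$$

has positive diagonal and is orthogonally similar to $\mathrm{diag}(A,2M-A)$, so it is positive semidefinite. Apply the rounded Gauss-Seidel method to $\mathcal A$, with right-hand side $(b,b)$ and starting vector $(x_0,x_0)$. Its $k$th iterate is $(\widehat x_{2k-1},\widehat x_{2k})$ for $k\geq1$, and its exact limit is $(x^*,x^*)$. Now use Theorem 4.1. ∎

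The corollary covers the Jacobi method whenever its iteration matrix is semiconvergent, and the Richardson iteration with the optimal parameter of [5, Section 6].

## 5. THE NEUMANN PROBLEM

In this section and the next, $A$ is irreducible with

$$w_{ij}:=-a_{ij}\ge0\quad(i\ne j),\qquad A\mathbf 1=0, \tag{5.1}$$

where $\mathbf 1$ is the vector of ones. Thus $-A$ generates a Markov chain, and $\mathbf 1$ spans $\mathrm{null}(A)$. The chain is reversible exactly when a positive row scaling makes $A$ symmetric. This holds for the Neumann matrix in [5, Section 8].

Write $\mathrm{osc}(v)=\max_iv_i-\min_iv_i$, and let $\chi$ be the least constant such that

$$\mathrm{osc}(v)\le\chi\,\|D^{-1}Av\|_\infty\qquad\text{for all }v. \tag{5.2}$$

This constant is unchanged by row scaling. If $G$ is semiconvergent and $X=(I-G)^DM^{-1}$, where the superscript denotes the Drazin inverse, then $v-XAv\in\mathrm{null}(A)$. Since $2\|D\|_\infty=\|A\|_\infty$, it follows that

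$$\chi\le\|(I-G)^DM^{-1}\|_\infty\|A\|_\infty .$$

The right-hand side is the condition number used to define normwise forward stability in [5, (3.9)].

For $0<\omega\le1$, each $\phi_i$ is nondecreasing in every component of $y$. Hence an iterate that lies below, or above, a vector fixed by all the updates (2.1) remains so. We bound the drift by finding such vectors close to any solution.

**THEOREM 5.1.** *Let $A$ be irreducible, satisfy (5.1), and be symmetric after a positive row scaling. Let $0<\omega\le1$ and suppose that $\epsilon:=20n^2(\chi+10)u\le1$. For any solution $x^*$ and any $m$, put $\rho=\|\widehat x_m-x^*\|_\infty$. Then the iterates (2.1) in $\mathbb F$ satisfy*

$$\|\widehat x_k-x^*\|_\infty\le\rho+\epsilon\,(\|x^*\|_\infty+\rho)\qquad\text{for all }k\ge m.$$

*Proof.* We may assume that $A$ is symmetric, and hence positive semidefinite, and that $\gamma=\|x^*\|_\infty+\rho>0$. Let $H$ be the largest power of two not exceeding $4u\gamma$. Put $\lambda=(\chi/2+5)H$ and $J=10n^2$, so that $J\lambda\le\epsilon\gamma\le\gamma$. The open intervals

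$$U_{ij}=x_i^*+\rho+\big(j\lambda,(j+1)\lambda\big),\qquad0\le j<J,$$

all lie in $[-2\gamma,2\gamma]$.

For fixed $i$ we count the intervals that contain $0$ or a number $\pm2^e$. At most three intervals meet $[-\lambda,\lambda]$. A range of length $J\lambda$ contains at most $1+\log_2(J+1)$ powers of two greater than $\lambda$, and likewise for their negatives. The count is therefore at most $5+2\log_2(J+1)$, which is less than $J/n$ for $n\ge2$.

We can thus fix $j$ so that no $U_{ij}$ contains such a point. On $U_{ij}$ the set $\mathbb F$ then coincides, including parity, with a grid $h_i\mathbb Z$. Here $h_i\le4u\gamma$ is a power of two, and so it divides $H$.

On the lattice $\prod_ih_i\mathbb Z$, translation by $2H\mathbf 1$ preserves both $f$ and the parities. Each sublevel set of $f$ is finite modulo this translation, so $f$ attains its minimum. Choose a minimizer $y$ with as many even components as possible. A Gauss-Seidel move from $y$ on this lattice would have zero gain. By the proof of Lemma 2.1 it would create another even component, so there is no such move. In particular $|r_i(y)|/a_{ii}\le H/2$, and (5.2) gives $\mathrm{osc}(y-x^*)\le\chi H/2$.

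Translate $y$ by a multiple of $2H\mathbf 1$ so that

$$\min_i(y_i-x_i^*)-\rho-j\lambda\in(H,3H].$$

By the choice of $\lambda$, the points $y_i$ and $y_i\pm h_i$ all lie in $U_{ij}$. Hence $y$ is also fixed by the Gauss-Seidel updates in $\mathbb F$. It remains fixed for $\omega<1$, since $\phi_i(y)$ then moves toward $y_i$.

As $\widehat x_m\le y\le x^*+(\rho+J\lambda)\mathbf 1$, monotonicity gives the required upper bound on $\widehat x_k$. The lower bound follows on changing the signs of $b$ and of the iterates. ∎

Consequently, once one iterate is accurate in the normwise sense of [5], all later iterates are too, with a larger polynomial constant.

## 6. NONREVERSIBLE CHAINS

We now drop symmetry and work on the fixed point grid $h\mathbb Z$. Scale the rows of $A$ by the stationary distribution, so that $\mathbf 1^TA=0$ as well as $A\mathbf 1=0$. Consistency then means $\mathbf 1^Tb=0$. Define

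$$\tau=\frac1{\mathrm{trace}(A)}\ \max_{\prec}\ \sum_i\sum_{j\prec i}w_{ij}, \tag{6.1}$$

where the maximum is over all orderings of the indices. Thus $\tau$ is the largest fraction of the stationary flow carried by an acyclic subgraph.

Reversing an ordering replaces its fraction by the complementary one, so $1/2\le\tau\le1$. If $\tau=1/2$ then all orderings give the same sum, and exchanging two adjacent indices shows that $w_{ij}=w_{ji}$. Hence $\tau=1/2$ if and only if the chain is reversible.

**THEOREM 6.1.** *Let $A$ be irreducible and satisfy (5.1), let $0<\omega\le1$, and perform (2.1) on $h\mathbb Z$.*

*(a) If $\omega\le1/(2\tau)$, then for every consistent $b$, every solution $x^*$, and all $k\ge m$,*

$$\|\widehat x_k-x^*\|_\infty\le\|\widehat x_m-x^*\|_\infty+\Big(2+\frac{\chi}{2\omega}\Big)h .$$

*(b) If $\omega>1/(2\tau)$, there is a nonempty relatively open set of $b\in\mathrm{range}(A)$, invariant under translation by $hA\mathbb Z^n$, such that from every starting vector all components of $\widehat x_k$ are at least $kh/n-O(1)$ as $k\to\infty$.*

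Raising $y_i$ by one grid step transfers residual from $i$ to its neighbors, as in a chip-firing game. The ordering by last firing and the cyclic firing sequence used below come from [1, 2, 8, 10]. In particular, [8, Theorem 3.3] states that the fewest chips allowing an infinite game on an Eulerian digraph is the size of a minimum feedback arc set. Here we must also handle downward moves, and the tie rule decides the boundary case.

*Proof.* We may take $h=1$.

(a) Call $i$ *rising* at $y\in\mathbb Z^n$ if $fl(\phi_i(y))>y_i$. This implies $r_i(y)\ge a_{ii}/(2\omega)\ge\tau a_{ii}$, and the first inequality is strict when $y_i$ is even. Starting anywhere, repeatedly add 1 to some rising component. We claim that this process stops.

Suppose that it does not. Immediately after $y_i$ is raised we have $r_i\ge(\tau-1)a_{ii}$, and raising another component $y_j$ adds $w_{ij}$ to $r_i$. The residuals are therefore bounded below. They sum to zero, so they are bounded. By (5.2), $\mathrm{osc}(y)$ is bounded, and so every component is raised infinitely often.

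Consider a moment when every component has been raised and the latest raise was from an even value. Order the indices by the times of their last raises. Then

$$r_i\ge(\tau-1)a_{ii}+\sum_{j\succ i}w_{ij}=\tau a_{ii}-\sum_{j\prec i}w_{ij},$$

with strict inequality for the last index. Summing and using (6.1) gives $\mathbf 1^Tr>0$, a contradiction.

Hence some $y^+$ has no rising component. By a change of sign, some $y^-$ has $fl(\phi_i(y^-))\ge y_i^-$ for all $i$. Both properties survive translation by $2\mathbf 1$, so we may assume that $y^-\le y^+$. The iterates of the monotone map $y\mapsto(fl(\phi_i(y)))_{i=1}^n$, started at $y^+$, decrease and stay above $y^-$. They reach a vector $y$ fixed by every update.

This vector has $|r_i(y)|/a_{ii}\le1/(2\omega)$, so $\mathrm{osc}(y-x^*)\le\chi/(2\omega)$. All its translates by multiples of $2\mathbf 1$ are also fixed. With $\rho=\|\widehat x_m-x^*\|_\infty$, one translate has $\min_i(y_i-x_i^*)\in[\rho,\rho+2)$. It bounds all later iterates from above, and the lower bound is symmetric.

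(b) Take an ordering that attains (6.1), and put

$$b_i=\tau a_{ii}-\sum_{j\prec i}w_{ij}.$$

Then $\mathbf 1^Tb=0$. Define $y^{(t)}$, $t\in\mathbb Z$, by setting $y^{(0)}=0$ and raising the components by 1 cyclically in this ordering. Thus $y^{(t+n)}=y^{(t)}+\mathbf 1$.

The residual $r_i$ equals $\tau a_{ii}$ just before component $i$ is raised. Its least value, $(\tau-1)a_{ii}$, occurs just afterward. Since $\omega\tau>1/2$ and $\omega\le1$,

$$\phi_i(y^{(t)})>y_i^{(t+1)}-\tfrac12\qquad\text{for all }i\text{ and }t. \tag{6.2}$$

If $y\ge y^{(t)}$, then by (6.2) and monotonicity an update of component $i$ produces a value at least $y_i^{(t+1)}$. A sweep that starts above $y^{(t)}$ therefore ends above $y^{(t+1)}$. Every starting vector lies above some $y^{(t)}$, and the growth follows.

By periodicity, (6.2) is a finite set of strict inequalities, so it persists for nearby consistent $b$. For $b+Az$ with $z\in\mathbb Z^n$, use the vectors $y^{(t)}+z$. ∎

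In this setting the Gauss-Seidel method is free of drift for all consistent $b$ precisely when the chain is reversible. The choice $\omega=1/2$ is safe for every chain. No larger value is safe for all chains, because the directed $n$-cycle has $\tau=1-1/n$. Computing the threshold is NP-hard, since the minimum feedback arc set problem is NP-hard for Eulerian digraphs [10].

Part (b) also applies within a binade of $\mathbb F$. Take $h=2u$, the right-hand side constructed in the proof multiplied by $h$, and $x_0=\frac32\mathbf 1$. The exact iterates stay within $O(u)$ of $x_0$, whereas some computed component moves by at least $1/2$ within $O(n/u)$ sweeps.

## 7. EXAMPLES

We close with four examples that delimit Theorem 4.1. Each can be checked by hand. We write $h=2u$ for the spacing of $\mathbb F$ in $[1,2]$.

The first concerns ties and overrelaxation. Take (1.1) with $\beta=u$ and start from $(y,y)$, where $1\le y<2$. The first unrounded update is $y+\omega u$. It rounds to $y+h$ if $1<\omega<2$, and also if $\omega=1$ and ties are rounded away from zero. The second update is then the same. Starting from $(1,1)$, the computed iterates travel to $(2,2)$, while the exact ones move by $O(u)$.

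The second example shows that the logarithm is needed. Apply the Gauss-Seidel method to $A=3I-\mathbf 1\mathbf 1^T\in\mathbb R^{3\times3}$ with $b=0$, so that each new component is the rounded mean of the previous two. Let $p\ge6$, and let $s$ be the largest multiple of 3 not exceeding $p-3$. Define integers backward by

$$z_{s+1}=z_s=0,\qquad z_k=2z_{k+2}-z_{k+1}-\eta_k,$$

where $\eta_k=1$ if $z_{k+2}$ is even and $\eta_k=0$ otherwise. Then $(z_k+z_{k+1})/2$ rounds to $z_{k+2}$ on $\mathbb Z$. Also $|z_{k+1}-z_k|\le2^{s-k}-1$, whence $h|z_k|<1/2$.

The parities of $z_{s+1},z_s,\dots$ repeat the pattern even, even, odd, so $\sum_{k<s}\eta_k=2s/3$. Since $z_{k+1}+2z_{k+2}=z_k+2z_{k+1}+\eta_k$, we have $z_0+2z_1=-2s/3$. From $x_0=\frac32\mathbf 1+h(0,z_0,z_1)^T$ the computed iterates reach $\frac32\mathbf 1$, but the exact limit is

$$\Big(\frac32+\frac{h(z_0+2z_1)}3\Big)\mathbf 1=\Big(\frac32-\frac{4su}9\Big)\mathbf 1 .$$

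The error in each component is asymptotic to $\frac49u\log_2(1/u)$, although $A$ is fixed and $\theta\le2\sqrt3$.

The third example shows that the dependence on $\theta$ cannot be removed. Let

$$A=\begin{bmatrix}2&1&-1&-1\\1&2&-1&-2\\-1&-1&2&1\\-1&-2&1&2\end{bmatrix},\qquad b=\begin{bmatrix}0\\h\\-h\\-h\end{bmatrix}.$$

The leading $3\times3$ block is positive definite, and the last row and column are the negatives of the second. So $A$ is positive semidefinite and the system is consistent. Every solution has first and third components equal to $-u$.

For $1\le y<2$ and a power of two $\eta\le h$, a Gauss-Seidel sweep from $(2\eta,y,\eta,y)$ has the unrounded values

$$\eta/2,\qquad y+h/2+\eta/4,\qquad\eta/4,\qquad y+h/2+\eta/8 .$$

Hence $\widehat x_k=(2h4^{-k},\,1+kh,\,h4^{-k},\,1+kh)$ is a computed sequence for $0\le k\le1/h$. In the absence of underflow the two tiny components decide every near tie in the same direction, and the error grows to order 1.

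The last example shows that $\kappa_*$ cannot be replaced by $\|A\|_2\|A^+\|_2$. Let $p\geq3$ and

$$A=B^TB,\qquad B=\begin{bmatrix}1&-1&0\\u&u&1\end{bmatrix},$$

whose positive eigenvalues are $2$ and $1+2u^2$. Write $y=\frac32\mathbf 1+hz$ and choose $b$ so that

$$f(y)=h^2\Big[\big(z_1-z_2-\tfrac12\big)^2+\big(z_3+u(z_1+z_2)-\tfrac14\big)^2\Big].$$

A rounded Gauss-Seidel update minimizes $f$ over the grid in one coordinate. The first square is indifferent between $z_1-z_2=0$ and $z_1-z_2=1$, and the second favors an increase. Starting from $z=0$, the $k$th sweep therefore ends at $z=(k,k,0)$ for $k\le1/(8u)$, a drift of $1/4$. The derivation of (4.2) uses only the diagonal and the positive eigenvalues of $A$ itself, so the exact iterates move by only $O(u)$.

## REFERENCES

1. A. Björner and L. Lovász, Chip-firing games on directed graphs, *J. Algebraic Combin.* 1:305–328 (1992).
2. A. Björner, L. Lovász, and P. W. Shor, Chip-firing games on graphs, *European J. Combin.* 12:283–291 (1991).
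3. J. Bruck and J. W. Goodman, A generalized convergence theorem for neural networks, *IEEE Trans. Inform. Theory* 34:1089–1092 (1988).
4. E. Goles and J. Olivos, Periodic behaviour of generalized threshold functions, *Discrete Math.* 30:187–189 (1980).
5. N. J. Higham and P. A. Knight, Finite precision behavior of stationary iteration for solving singular systems, *Linear Algebra Appl.* 192:165–186 (1993).
6. J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *Proc. Nat. Acad. Sci. U.S.A.* 79:2554–2558 (1982).
7. H. B. Keller, On the solution of singular and semidefinite linear systems by iteration, *SIAM J. Numer. Anal.* 2:281–290 (1965).
8. V. Kiss and L. Tóthmérész, Chip-firing games on Eulerian digraphs and NP-hardness of computing the rank of a divisor on a graph, *Discrete Appl. Math.* 193:48–56 (2015).
9. E. Lefaucheux, J. Ouaknine, D. Purser, and M. Sharifi, Model checking linear dynamical systems under floating-point rounding, arXiv:2211.04301, 2022.
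10. K. Perrot and T. V. Pham, Feedback arc set problem and NP-hardness of minimum recurrent configuration problem of chip-firing game on directed graphs, *Ann. Comb.* 19:373–396 (2015).
11. J. F. Reiser and D. E. Knuth, Evading the drift in floating-point addition, *Inform. Process. Lett.* 3:84–87 (1975).
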